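# A direct proof of second order necessary optimality conditions for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Kim obtained second order necessary conditions for properly efficient and weakly efficient solutions of a vector optimization problem in $\mathbb R^n$. Their nonsmooth theorems assume a closed constraint set, real-valued lower semicontinuous objectives and a normal cone qualification condition, and concern directions in which the first order derivatives of the objectives vanish. We prove these theorems, under the same assumptions, by minimizing a penalized distance function and setting a gradient equal to zero. No intersection theorem, metric regularity or nonsmooth calculus rule is used. Their conditions for twice differentiable objectives also receive a short proof.

*Mathematics Subject Classification:* Primary 90C29; Secondary 90C46, 49J52.

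*Key words and phrases:* vector optimization problem, properly efficient solution, second order tangent sets, singular approximate subdifferential, metric approximations.

## 1. Introduction and preliminaries

Several objectives can seldom be minimized at the same feasible point, so optimality in vector optimization is expressed by various notions of efficiency. Geoffrion's proper efficiency [2] requires bounded trade-offs between the objectives, while weak efficiency only forbids improving all of them at once.

Ward and Lee [13, 14] gave first order necessary conditions for these solutions in nondifferentiable problems, and Lee and Kim [6] extended them to second order. Related second order conditions appear in [5] for twice differentiable problems and in [15] for locally Lipschitz problems.

The main result of Lee and Kim [6, Theorem 3.2] allows objectives that are only lower semicontinuous. The difficulty is that the constraint set and the $p$ epigraphs then supply $p+1$ different approximating sequences, whereas efficiency compares the objectives at a single feasible point. Lee and Kim lift the problem to $p+1$ sets in $\mathbb R^{n+p}$, compute their normal cones, and quote Ward's intersection theorem for second order tangent sets [12]. They finish with a tangent cone description of proper efficiency.

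The difficulty thus lies in the intersection theorem. The standard route to rules of this kind has two stages. One first derives metric regularity from the qualification condition, and then applies the resulting distance estimate along parabolic curves. See [10, Theorem 9.40 and Proposition 13.13], and [3, Propositions 4 and 5] for a directional refinement. Ward [11] develops such a calculus both by metric regularity and by interior tangent sets.

The purpose of this paper is to prove the theorems of Lee and Kim without these intermediate results. Apart from the definitions, we need only compactness in Euclidean space and the vanishing of the gradient at an unconstrained minimizer.

The technique is Mordukhovich's method of metric approximations [7]. Taking the square root of a sum of squared distances, adding a quadratic term, and freezing the nearest points all come from his proof of the finite dimensional extremal principle [8, Theorem 2.8]; see also [9, Theorem 4.2]. Working near almost common points of several sets is familiar from Kruger's approximate stationarity; see [1]. Our contribution is to apply the method directly to the optimization problem, with the quadratic term centred on the parabola and weighted by $2/t^2$. A single estimate then replaces both stages above.

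Given a nonempty set $S\subset\mathbb R^n$ and functions $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$, we study the problem

$$
\text{(VP)}\qquad \text{Minimize } f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in S .
$$

All norms are Euclidean. The relations $\le$ and $<$ between vectors hold componentwise, and $\operatorname{epi}g:=\{(x,r)\mid g(x)\le r\}$.

**Definition 1.1.** Let $\bar x\in S$.

(1) $\bar x$ is *weakly efficient* if no $x\in S$ satisfies $f(x)<f(\bar x)$.

(2) $\bar x$ is *properly efficient* if there is $M>0$ with the following property. Whenever $x\in S$ and $f_i(x)<f_i(\bar x)$, some index $j$ satisfies $f_j(x)>f_j(\bar x)$ and

$$
f_i(\bar x)-f_i(x)\le M\,\bigl(f_j(x)-f_j(\bar x)\bigr).
$$

The property in (2) already implies that $\bar x$ is efficient, so it agrees with Geoffrion's definition.

**Definition 1.2.** Let $C$ be a closed subset of a Euclidean space, and let $P(C,u)$ denote the set of points of $C$ nearest to $u$. The *normal cone* $N(C,a)$ at $a\in C$ consists of all limits of sequences

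$$
\lambda_k(u^k-a^k),\qquad \lambda_k>0,\quad u^k\to a,\quad a^k\in P(C,u^k).
$$

The *singular approximate subdifferential* of a lower semicontinuous function $g:\mathbb R^n\to\mathbb R$ is

$$
\partial^\infty g(x):=\{\xi\mid(\xi,0)\in N(\operatorname{epi}g,(x,g(x)))\}.
$$

**Definition 1.3.** For any set $C$, a point $a\in C$ and a vector $v$, the *second order contingent set* and the *second order adjacent set* are

$$
\begin{aligned}
K^2(C,a,v)&:=\{y\mid \exists\, t_k\to0^+,\ \exists\, y^k\to y:\ a+t_kv+\tfrac12t_k^2y^k\in C\},\\
T^2(C,a,v)&:=\{y\mid \forall\, t_k\to0^+,\ \exists\, y^k\to y:\ a+t_kv+\tfrac12t_k^2y^k\in C\}.
\end{aligned}
$$

Taking $v=0$ gives the *contingent cone* $K(C,a):=K^2(C,a,0)$ and the *adjacent cone* $T(C,a):=T^2(C,a,0)$.

**Definition 1.4.** For $g:\mathbb R^n\to\mathbb R$, put

$$
g^T(x;v):=\inf\{r\mid(v,r)\in T(\operatorname{epi}g,(x,g(x)))\}.
$$

When this number is finite, put

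$$
d^2g^T(x;v,y):=\inf\{r\mid (y,r)\in T^2(\operatorname{epi}g,(x,g(x)),(v,g^T(x;v)))\}.
$$

These infima may be $\pm\infty$.

Efficiency enters our proofs only through the next lemma. Case (a) is a form of the known fact that proper efficiency survives a slight widening of the ordering cone (compare Henig [4]).

**Lemma 1.1.** *Let $\bar x\in S$ and $d\in[-\infty,0]^p$. Suppose that either*

(a) *$\bar x$ is properly efficient and $d\ne0$, or*

(b) *$\bar x$ is weakly efficient and $d<0$.*

*Then there is $q\in\mathbb R^p$ with $d<q$ such that*

$$
\text{no } x\in S \text{ and } s>0 \text{ satisfy } f(x)\le f(\bar x)+sq. \tag{1.1}
$$

*Proof.* In case (b), take any $q$ with $d<q<0$.

In case (a), choose $i$ and $\varepsilon>0$ with $d_i<-2M\varepsilon$. Put $q_i:=-2M\varepsilon$ and $q_j:=\varepsilon$ for $j\neq i$. Suppose that $f(x)\le f(\bar x)+sq$ with $x\in S$ and $s>0$. Then $f_i(x)<f_i(\bar x)$, so proper efficiency provides $j\ne i$ with

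$$
2Ms\varepsilon\le f_i(\bar x)-f_i(x)\le M\bigl(f_j(x)-f_j(\bar x)\bigr)\le Ms\varepsilon ,
$$

which is impossible. $\square$

## 2. Second order conditions for twice differentiable problems

We begin with Theorems 2.1 and 2.2 of [6]. Here $S$ need not be closed.

**Theorem 2.1.** *Let $f_1,\dots,f_p$ be twice differentiable at $\bar x\in S$, and let $\langle\nabla f_i(\bar x),v\rangle=0$ for all $i$. For $y\in K^2(S,\bar x,v)$, put*

$$
d_i:=\langle\nabla f_i(\bar x),y\rangle+\langle v,\nabla^2f_i(\bar x)v\rangle,\qquad i=1,\dots,p.
$$

(a) *If $\bar x$ is properly efficient, one cannot have both $d\le0$ and $d\neq0$.*

(b) *If $\bar x$ is weakly efficient, one cannot have $d<0$.*

*Proof.* Suppose that (a) or (b) fails, and take $q>d$ from Lemma 1.1. Choose $t_k\to0^+$ and $y^k\to y$ with $x^k:=\bar x+t_kv+s_ky^k\in S$, where $s_k:=t_k^2/2$. By Taylor's formula,

$$
f(x^k)=f(\bar x)+s_kd+o(s_k).
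$$

Hence $f(x^k)\le f(\bar x)+s_kq$ for large $k$, contrary to (1.1). $\square$

**Remark 2.1.** The same argument gives Corollaries 3.1 and 3.3 of [6]. Let each $f_i$ be Lipschitz near $\bar x$, with $\limsup_{t\to0^+}(f_i(\bar x+tv)-f_i(\bar x))/t=0$. For $y\in K^2(S,\bar x,v)$, put

$$
d_i:=\limsup_{t\to0^+}\frac{f_i(\bar x+tv+\frac12t^2y)-f_i(\bar x)}{t^2/2}.
$$

Replacing $y$ by $y^k$ changes the numerator at $t=t_k$ by $o(s_k)$. Thus $\limsup_k (f_i(x^k)-f_i(\bar x))/s_k\le d_i$, and (a) and (b) follow as before.

**Remark 2.2.** Lee and Kim also assume that $v\in K(S,\bar x)$. This holds automatically when $K^2(S,\bar x,v)\ne\emptyset$, so we omit it here and below.

## 3. A nonsmooth version of Theorem 2.1

We now prove the main result. Parts (a) and (b) are Theorems 3.2 and 3.3 of [6], respectively.

**Theorem 3.1.** *Let $S$ be closed, let $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ be lower semicontinuous, and let $\bar x\in S$. Assume that*

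$$
\left.\begin{gathered}
\xi_0\in N(S,\bar x),\quad \xi_i\in\partial^\infty f_i(\bar x)\ \ (i=1,\dots,p),\\
\xi_0+\xi_1+\dots+\xi_p=0
\end{gathered}\right\}
\ \Longrightarrow\ \xi_0=\dots=\xi_p=0. \tag{3.1}
$$

*Let $f_i^T(\bar x;v)=0$ for all $i$. For $y\in K^2(S,\bar x,v)$, put*

$$
d_i:=d^2f_i^T(\bar x;v,y),\qquad i=1,\dots,p.
$$

(a) *If $\bar x$ is properly efficient, one cannot have both $d\le0$ and $d\neq0$.*

(b) *If $\bar x$ is weakly efficient, one cannot have $d<0$.*

*Proof.* Translate so that $\bar x=0$ and $f(\bar x)=0$. Suppose that (a) or (b) fails, and take $q>d$ from Lemma 1.1. Since $d_i$ is an infimum and $d_i<q_i$, there is $c_i<q_i$ with

$$
(y,c_i)\in T^2(\operatorname{epi}f_i,(0,0),(v,0)),\qquad i=1,\dots,p.
$$

For $(x,r)\in\mathbb R^n\times\mathbb R^p$, define

$$
\rho(x,r):=\Bigl(\operatorname{dist}(x,S)^2+\sum_{i=1}^p\operatorname{dist}\bigl((x,r_i),\operatorname{epi}f_i\bigr)^2\Bigr)^{1/2}.
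$$

The sets involved are closed, so $\rho(x,r)=0$ exactly when $x\in S$ and $f(x)\le r$.

Let $t_k\to0^+$ be a sequence witnessing $y\in K^2(S,0,v)$, and put

$$
s_k:=t_k^2/2,\qquad z^k:=(t_kv+s_ky,\ s_kc).
$$

The definition of $T^2$ applies to this same sequence. Hence all $p+1$ distances in $\rho(z^k)$ are $o(s_k)$, and so $\rho(z^k)=o(s_k)$.

The function

$$
z\longmapsto\rho(z)+\frac{\|z-z^k\|^2}{s_k} \tag{3.2}
$$

is continuous and coercive on $\mathbb R^n\times\mathbb R^p$, so it has a minimizer $w^k=(x^k,r^k)$. Comparing its values at $w^k$ and $z^k$ gives $\|w^k-z^k\|^2\le s_k\rho(z^k)=o(s_k^2)$, that is,

$$
\frac{w^k-z^k}{s_k}\to0. \tag{3.3}
$$

In particular, $w^k\to0$ and $r^k/s_k\to c<q$. For large $k$ we therefore have $r^k\le s_kq$, and (1.1) forces $\rho_k:=\rho(w^k)>0$.

Choose $a_0^k\in P(S,x^k)$ and $a_i^k\in P(\operatorname{epi}f_i,(x^k,r_i^k))$, and set

$$
\xi_0^k:=\frac{x^k-a_0^k}{\rho_k},\qquad
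(\xi_i^k,\beta_i^k):=\frac{(x^k,r_i^k)-a_i^k}{\rho_k},\qquad i=1,\dots,p. \tag{3.4}
$$

By the definition of $\rho$,

$$
\sum_{i=0}^p\|\xi_i^k\|^2+\|\beta^k\|^2=1. \tag{3.5}
$$

The function

$$
\sigma_k(x,r):=\Bigl(\|x-a_0^k\|^2+\sum_{i=1}^p\|(x,r_i)-a_i^k\|^2\Bigr)^{1/2}
$$

satisfies $\sigma_k\ge\rho$, with equality at $w^k$. So $w^k$ still minimizes (3.2) when $\rho$ is replaced by $\sigma_k$. Since $\sigma_k(w^k)=\rho_k>0$, the function $\sigma_k$ is differentiable at $w^k$. Setting the gradient equal to zero and using (3.3), we obtain

$$
\Bigl(\sum_{i=0}^p\xi_i^k,\ \beta^k\Bigr)=\nabla\sigma_k(w^k)=-\frac{2(w^k-z^k)}{s_k}\to0. \tag{3.6}
$$

By (3.5), we may pass to a subsequence along which $\xi_i^k\to\xi_i$ for every $i$. Then (3.5) and (3.6) give

$$
\sum_{i=0}^p\xi_i=0,\qquad \sum_{i=0}^p\|\xi_i\|^2=1 .
$$

Finally, $w^k\to0$ and $\beta^k\to0$. So (3.4) and Definition 1.2 give $\xi_0\in N(S,0)$ and $(\xi_i,0)\in N(\operatorname{epi}f_i,(0,0))$, that is, $\xi_i\in\partial^\infty f_i(0)$ for $i=1,\dots,p$. This contradicts (3.1). $\square$

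**Remark 3.1.** The weight $1/s_k$ in (3.2) makes the estimate (3.3) serve two purposes. It keeps the minimizer in the region where efficiency forces $\rho>0$, and it makes the gradient of the quadratic term tend to zero. We never have to bound the distance to an intersection of sets.

Taking $v=0$ yields the first order conditions in Corollaries 3.2 and 3.4 of [6].

**Corollary 3.1.** *Let $S$ be closed, let $f_1,\dots,f_p$ be lower semicontinuous, and let (3.1) hold at $\bar x\in S$. Suppose that $f_i^T(\bar x;0)=0$ for all $i$. Then (a) and (b) of Theorem 3.1 hold for every $y\in K(S,\bar x)$, with $d_i:=f_i^T(\bar x;y)$.*

*Proof.* By Definitions 1.3 and 1.4, $K^2(S,\bar x,0)=K(S,\bar x)$ and $d^2f_i^T(\bar x;0,y)=f_i^T(\bar x;y)$. Apply Theorem 3.1. $\square$

The following example shows that (3.1) cannot simply be deleted, even for continuous objectives.

**Example 3.1.** Let $n=p=2$, $S=\mathbb R\times\{0\}$ and $f_1=f_2=g$, where

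$$
g(x_1,x_2):=-\min\{x_1^2,\ |x_2|^{1/2}\}.
$$

Since $g$ vanishes on $S$, the origin is both properly and weakly efficient. Take $v=(1,0)$ and $y=0\in K^2(S,0,v)$. The bound $|g(x)|\le\|x\|^2$ gives $g^T(0;v)=0$. On the other hand,

$$
g\bigl(tv+\tfrac12t^2(0,2t^2)\bigr)=g(t,t^4)=-t^2,
$$

so $d^2g^T(0;v,0)\le-2$. Thus both conclusions of Theorem 3.1 fail, although every hypothesis other than (3.1) holds. $\square$
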